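\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\operatorname*{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Tam}{\mathsf{T}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\twist}[3]{\langle #1 \,\|\, #2, #3\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Universal Multi-Party Poisoning Theorem}
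\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahloujifar, Mahmoody and Mohammed (ICML 2019) proved that every $m$-party learning protocol can be poisoned in polynomial time. An adversary who corrupts $k$ parties, and moves each of their messages by at most $p$ in statistical distance, can raise the probability of a bad event from $\mu$ to nearly $\mu^{1-pk/m}$. Behind this is a theorem about biasing a bounded function of a random process when the tamperable blocks are correlated.

We prove that theorem in half a page, including real-valued functions and the worst-case running time. The original proof analyzes an unbounded rejection sampler, truncates it, and then controls the histories on which truncation hurts. We let the sampler accept every trial with a small extra probability. No such histories remain, and the efficient attack can be analyzed directly. For $n$ blocks and error $\eps$, the number of trials per block also drops from $O(\log(2n/\eps)/(\eps\mu)^2)$ to $O(\log(2n/\eps)/(\eps\mu))$.
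\end{abstract}

\tableofcontents

\section{Introduction}

A learning algorithm turns training examples into a hypothesis that should predict well on fresh data. Its guarantees usually rest on the assumption that the examples were sampled honestly.

\paragraph{Poisoning attacks.}
A poisoning adversary breaks this assumption by supplying some of the examples itself \cite{KL93,BNL12}. It may want the hypothesis to have high risk, or to fail on one chosen instance.

\paragraph{Multi-party poisoning.}
When the examples come from $m$ parties, it is natural to let the adversary control $k$ of them. Mahloujifar, Mahmoody and Mohammed \cite{MMM19} showed that no protocol is immune to this: any bad event of constant probability can be made noticeably more likely, in polynomial time. Their attack is easy to describe. It simulates the rest of the protocol until it sees an ending that it likes, and it sends the next message of that simulation. Most of their proof deals with the possibility that such endings become too rare to find. This suggests the following question.
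\begin{quote}
\emph{Can the efficient attack be analyzed directly, with no argument about histories from which success is unlikely?}
\end{quote}

\subsection{Our Contribution}

We show that it can, after one small change to the attack. This gives a short, self-contained proof of the following result, whose formal version is Theorem~\ref{thm:poison}.

\begin{theorem}[Power of $(k,p)$-poisoning \cite{MMM19}, informal]
Suppose the output of an $m$-party learning protocol has a bad property with probability $\mu$. An efficient adversary who corrupts $k$ parties, and keeps each of their messages $p$-close to its honest distribution, can raise this probability to nearly $\mu^{1-pk/m}$.
\end{theorem}

We also reprove the more general biasing theorem from which this follows (Theorem~\ref{thm:main}) and its variance form (Corollary~\ref{cor:var}), with the same constants.

\paragraph{What becomes simpler.}
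The proof of the biasing theorem in \cite{MMM19} uses two attacks and seven intermediate claims and lemmas.\footnote{Statement numbers from \cite{MMM19} refer to its full version on arXiv.} Ours uses one attack, an estimate for one block, and an average over the tampered set. The averaging step is theirs (Lemma 3.10 and Claim 3.11 there), and we prove it again in a few lines. The following parts are no longer needed.
\begin{itemize}
\item The unbounded attack and its analysis through conditional expectations (Construction 3.7 to Claim 3.9).
\item The whole comparison between the bounded and unbounded attacks (Claims 3.13 to 3.17). It splits the transcripts in two ways, uses three thresholds, and conditions on the first time that a conditional expectation becomes small.
\item The two monotonicity computations behind the variance bound (Lemma A.3). One application of Jensen's inequality replaces them.
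\end{itemize}

\paragraph{By-products.}
For $n$ messages and error $\eps$, our attack runs at most $\lceil 2\ln(2n/\eps)/(\eps\mu)\rceil$ simulations per tampered message, compared with $16\ln(2n/\eps)/(\eps\mu)^2$ in \cite{MMM19}. When the goal is to increase the risk, it uses a single test example per simulation and never computes a risk.

\paragraph{Further related work.}
Tampering with each block \emph{independently} with probability $p$ was studied in \cite{ACMPS14,MM17,MDM18}. For Boolean outcomes and an unbounded adversary corrupting $k$ of $m$ parties, the bound $\mu^{1-k/m}$ goes back to Ben-Or and Linial \cite{BL89}. The random-continuation attack on coin flipping is due to Haitner and Omri \cite{HO14}. The difficulty with unlikely success appears there too. Berman, Haitner and Tentes \cite{BHT18} call it the low value problem and, for their recursive attack, handle it by pruning the protocol. Similar rejection samplers are used for parallel repetition \cite{HPWP10,CL10,CP15}, and comparing an attack with a conditioned distribution on transcripts is standard in that area. The later attacks of \cite{HK20,EGMM21} choose adaptively where to intervene, which is a different model. We know of no proof of Theorem~\ref{thm:main} in its full generality other than that of \cite{MMM19}.

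Our change to the attack has two precedents in other settings. It amounts to mixing the honest distribution into a tilted one, as in Hesterberg's defensive mixtures for importance sampling \cite{Hes95}. It also resembles Haitner's random-terminating verifier \cite{Hai13}, which halts and accepts with a small probability in each round. Our contribution is the observation that this device removes the main technical part of the proof in \cite{MMM19}.

\subsection{Technical Overview}

Let $P$ be the distribution of an honest transcript, and let $f\in[0,1]$ be the function whose mean $\mu$ the adversary wants to increase. Each block is tamperable with probability $p$, and these events may be correlated.

\paragraph{Plain rejection sampling and its shortcoming.}
The attack of \cite{MMM19} draws an honest continuation $z$ of the current history, accepts it with probability $f(z)$, and otherwise tries again. The honest blocks can lead to a history from which almost every trial is rejected. An efficient attacker has to give up there, and one must then bound what is lost.

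\paragraph{Giving up at random.}
Our attacker gives up with a small probability $\delta$ in \emph{every} trial, and keeps the continuation that it has just drawn. This is again exact rejection sampling, now for the function
\[
g=\delta+(1-\delta)f .
\]
Since $g\ge\delta$, the sampler stops quickly from every history. Since $f\le g\le f+\delta$, little is lost by aiming at $g$ when $\delta\ll\mu$.

\paragraph{Averaging over the tampered set.}
Let $Q$ be the distribution proportional to $gP$. Up to a small error, the probability of a transcript $x$ under attack is a product of $n$ conditional probabilities, taken from $Q$ at the tampered blocks and from $P$ at the others. The geometric mean of this product over the tampered set is $Q(x)^pP(x)^{1-p}$, whatever the correlations are. The arithmetic mean is at least as large, and summing against $f$ finishes the proof.

\section{Multi-Party Poisoning: Definitions and Main Result}

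\paragraph{Notation.}
Bold letters denote random variables or their distributions, and transcripts have bounded bit length. Given a test distribution $\bd$ on labeled examples and a loss function with values in $[0,1]$, let $\Risk(h)=\Ex_{(a,b)\gets\bd}[\Loss(h(a),b)]$. An oracle call counts as one step. So does tossing a coin of a given bias, as in \cite{MMM19}, from which all our definitions are taken.

\begin{definition}[Learning protocols]
An $m$-party learning protocol has $n$ rounds. In round $j$, a designated party $w(j)\in[m]$ broadcasts a fresh sample from its distribution $\bd_{w(j)}$. An aggregator $G$ then maps the transcript to a hypothesis. We write $\bh$ for the output of an honest execution.
\end{definition}

\begin{definition}[$(k,p)$-poisoning]
A $(k,p)$-poisoning adversary selects $k$ parties before the protocol begins and sends their messages. Conditioned on the history, each message that it sends for party $i$ must be within total variation distance $p$ of $\bd_i$. The adversary is \emph{plausible} if this message always lies in $\Supp(\bd_i)$.
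\end{definition}

The adversary has oracles that sample $\bd_1,\dots,\bd_m,\bd$, and oracles that evaluate the bad property or the loss on the output of $G$.

\begin{theorem}[Efficient multi-party poisoning]\label{thm:poison}
Consider an $m$-party protocol whose messages have total length $M$. Let $k\in[m]$, $p\in[0,1]$, $\eps\in(0,1]$ and $q=pk/m$.
\begin{enumerate}
\item If $\bh$ has a property $B$ with probability $\mu>0$, then a plausible $(k,p)$-poisoning adversary makes $B$ hold with probability at least $\mu^{1-q}-\eps$.
\item If $\Risk(\bh)$ has mean $\mu>0$ and variance $\nu$, then a plausible $(k,p)$-poisoning adversary makes the expected risk at least
\[
\mu^{-q}\,\Ex[\Risk(\bh)^{1+q}]-\eps\;\ge\;\mu+\frac{pk}{2m}\,\nu-\eps .
\]
\end{enumerate}
Both adversaries run in time $\poly(M/(\eps\mu))$, which is $\poly(M/\eps)$ for constant $\mu$. For each fixed $q<1$, time $\poly(M/\eps)$ suffices for all $\mu$.
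\end{theorem}

\begin{remark}[The exponent]
Theorem 2.5 of \cite{MMM19} is printed with $p$ in place of $q$ in the exponents, and without the first $-\eps$ in Part 2. The version above is the one that its proof derives, and it agrees with the abstract and Theorem 1.1 of that paper. The exponent $p$ is a misprint: if each party sends one fair bit and $B$ is their AND, then a $(1,1)$-poisoning adversary achieves at most $2^{1-m}$.
\end{remark}

We prove the biasing theorem next, and deduce Theorem~\ref{thm:poison} in Section~\ref{sec:poison}.

\section{From Generalized $p$-Tampering to Multi-Party Poisoning}

\paragraph{Notation.}
Let $\bx=(\bx_1,\dots,\bx_n)$ be any joint distribution of $n$ blocks, of total bit length at most $N$, where $N\ge n$. Write $x_{<i}=(x_1,\dots,x_{i-1})$. A prefix is \emph{valid} if it extends to a point of $\Supp(\bx)$. An \emph{online sampler} takes a valid prefix $u$ and samples the next block conditioned on $u$. With at most $n$ calls to it, one obtains a \emph{random continuation} of $u$, that is, a sample of $\bx$ conditioned on starting with $u$.

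\begin{definition}[Generalized $p$-tampering]
A \emph{tampering algorithm} $\Tam$ is a randomized algorithm that maps a valid prefix to a next block that keeps it valid. A random set $\bS\subseteq[n]$ is \emph{$p$-covering} if $\Pr[i\in\bS]=p$ for every $i$. To sample the tampered process $\by=\twist{\bx}{\Tam}{\bS}$, draw $S\gets\bS$ and generate $y_1,\dots,y_n$ in order. Block $y_i$ is produced from $y_{<i}$ by $\Tam$ if $i\in S$, and by the online sampler otherwise, with fresh randomness each time.
\end{definition}

\begin{theorem}[Biasing bounded functions]\label{thm:main}
Let $\bS$ be $p$-covering, let $f\colon\Supp(\bx)\to[0,1]$ have mean $\mu>0$, and let $\eps\in(0,1]$. There is a tampering algorithm $\Tam$, with oracle access to $f$ and to an online sampler, such that $\by=\twist{\bx}{\Tam}{\bS}$ satisfies
\begin{equation}\label{eq:main}
\Ex[f(\by)]\;\ge\;\mu^{-p}\,\Ex[f(\bx)^{1+p}]-\eps .
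\end{equation}
Its worst-case running time is $\poly(N/(\eps\lambda))$, where the parameter $\lambda$ may be taken to be
\begin{center}
\textup{(a)} any number in $(0,\mu]$, \qquad or \qquad \textup{(b)} $\eps^{1/(1-p)}$, if $p<1$.
\end{center}
\end{theorem}

Thus the time is $\poly(N/\eps)$ for all $p$ when $\mu$ is at least inverse polynomial, and for all $\mu$ when $p<1$ is fixed. Remark~\ref{rem:time} compares this with Theorem 3.5 of \cite{MMM19} and shows that some such condition is necessary.

\paragraph{Boolean and real-valued functions.}
For Boolean $f$, the right side of \eqref{eq:main} is $\mu^{1-p}-\eps$. In general the gain is controlled by the variance, as we check in Appendix~\ref{app:var}.

\begin{corollary}\label{cor:var}
If $\nu=\Var[f(\bx)]$, then
\[
\mu^{-p}\,\Ex[f(\bx)^{1+p}]-\mu\;\ge\;\frac{p(1+p)}{2\mu^p}\,\nu\;\ge\;\frac p2\,\nu .
\]
Hence the attack of Theorem~\ref{thm:main} increases the mean of $f$ by at least these amounts, less $\eps$.
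\end{corollary}

\subsection{Proving Theorem~\ref{thm:main}}

\begin{construction}[Impatient rejection sampling]\label{con:attack}
Let $\delta=\eps\lambda/2$ and $K=\lceil\delta^{-1}\ln(2n/\eps)\rceil$. Given a valid prefix $u$ of $i-1$ blocks, $\Tam$ repeats the following trial until it accepts or has made $K$ trials.
\begin{enumerate}
\item Draw a random continuation $z$ of $u$.
\item Toss independent coins of biases $\delta$ and $f(z)$, and accept if either shows heads.
\end{enumerate}
It outputs block $z_i$ of the last continuation drawn.
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output of $\Tam$ keeps the prefix valid, and $K$ trials take time $\poly(N/(\eps\lambda))$. Put $\mu'=\mu^{-p}\,\Ex[f(\bx)^{1+p}]$, so that $\mu'\le\mu^{1-p}\le1$. If $\lambda>\mu$, then we are in case (b), so $\mu'<\eps$ and \eqref{eq:main} is trivial. Assume therefore that $\lambda\le\mu$.

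A trial accepts $z$ with probability $g(z)=\delta+(1-\delta)f(z)$. Let $P$ be the distribution of $\bx$, and let $Q$ be $P$ reweighted by $g$. Since $g\ge f$ and $\Ex[g(\bx)]\le\mu+\delta\le(1+\eps/2)\mu$,
\begin{equation}\label{eq:Q}
Q(z)=\frac{g(z)P(z)}{\Ex[g(\bx)]}\;\ge\;\frac{f(z)P(z)}{(1+\eps/2)\,\mu}.
\end{equation}

\emph{One block.} At a valid prefix $u$, a trial draws and accepts $z$ with probability $P(z\mid u)g(z)$, which is proportional to $Q(z\mid u)$. So the first accepted continuation, if there is one, has distribution $Q(\cdot\mid u)$. Since $g\ge\delta$, all $K$ trials reject with probability at most $(1-\delta)^K\le\eps/(2n)$. Hence, for every next block $v$,
\begin{equation}\label{eq:block}
\Pr[\Tam(u)=v]\;\ge\;\Bigl(1-\frac{\eps}{2n}\Bigr)\,Q(v\mid u).
\end{equation}

\emph{All blocks.} Fix $x\in\Supp(\bx)$, and write $P_i=P(x_i\mid x_{<i})$ and $Q_i=Q(x_i\mid x_{<i})$. These numbers are positive, and their products over $i$ are $P(x)$ and $Q(x)$. Then
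\begin{align*}
\Pr[\by=x]
&\;\ge\;(1-\eps/2)\Ex_{S\gets\bS}\Bigl[\,\prod_{i\in S}Q_i\prod_{i\notin S}P_i\Bigr]
&&\text{by \eqref{eq:block} and $(1-\tfrac{\eps}{2n})^n\ge1-\tfrac\eps2$}\\
&\;\ge\;(1-\eps/2)\,Q(x)^p\,P(x)^{1-p}
&&\text{by AM--GM}\\
&\;\ge\;(1-\eps)\,\bigl(f(x)/\mu\bigr)^p\,P(x)
&&\text{by \eqref{eq:Q} and $\tfrac{1-\eps/2}{1+\eps/2}\ge1-\eps$.}
\end{align*}
The middle step is $\Ex[Z]\ge\exp\Ex[\ln Z]$ for the product $Z$ in brackets. Indeed, $\Pr[i\in\bS]=p$ gives $\Ex[\ln Z]=\sum_i\bigl(p\ln Q_i+(1-p)\ln P_i\bigr)$. Multiplying by $f(x)$ and summing over $x$ yields $\Ex[f(\by)]\ge(1-\eps)\mu'\ge\mu'-\eps$.
\end{proof}

The next two remarks are not used in any proof.

\begin{remark}[The running time]\label{rem:time}
Theorem 3.5 of \cite{MMM19} states the time as $\poly(N/\eps)$. That paper regards $\mu$ as a constant, and the bound that it proves is $\poly(N/(\eps\mu))$ (Claim 3.13 there). This is our case (a). Case (b) gives $\poly(N/\eps)$ with no condition on $\mu$, for every fixed $p<1$. For $p=1$ the same is trivially true if a maximizer of $f$ may be built into $\Tam$.

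An algorithm that learns about $f$ only through its oracle cannot have one polynomial bound for all $p$ and $\mu$. To see this, take $n=1$, let $\bx$ be uniform on $\{0,1\}^N$, and let $f$ be the indicator of a hidden random point, so that $\mu=2^{-N}$. With $t$ queries, $\Ex[f(\by)]\le(t+1)\mu$ on average over the hidden point. For $\eps=\mu^{1-p}/2$, inequality \eqref{eq:main} therefore requires $t+1\ge2^{pN-1}$, while $N/\eps=2N\cdot2^{(1-p)N}$. So the degree of the polynomial must be at least $p/(1-p)$, and no polynomial suffices at $p=1$.
\end{remark}

\begin{remark}[The theorem contains AM--GM]
The step that we kept from \cite{MMM19} reflects the statement itself. Let the blocks be independent bits with means $a_1,\dots,a_n>0$, let $f$ be their AND, and let $\bS$ omit one uniformly random index. No attack achieves more than $\frac1n\sum_ia_i$, and \eqref{eq:main} promises $(\prod_ia_i)^{1/n}-\eps$ for every $\eps>0$.
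\end{remark}

\subsection{Obtaining $(k,p)$-Poisoning: Proof of Theorem~\ref{thm:poison}}\label{sec:poison}

We use the reduction of \cite{MMM19}.

\begin{proof}[Proof of Theorem~\ref{thm:poison}]
Let $\bx$ be the honest transcript. The samplers for $\bd_1,\dots,\bd_m$ provide an online sampler for it. In Part 1, let $f(x)$ indicate whether $G(x)$ has property $B$. In Part 2, let $f(x)=\Risk(G(x))$. Construction~\ref{con:attack} uses $f$ only to toss a coin of bias $f(z)$. In Part 2 this is done by drawing a fresh $(a,b)\gets\bd$ and tossing a coin of bias $\Loss(G(z)(a),b)$.

Let $\Tam$ be the algorithm of Theorem~\ref{thm:main}, with $q$ in place of $p$. The adversary corrupts a uniformly random set $C$ of $k$ parties. Whenever a party $i\in C$ speaks after history $u$, the adversary tosses a fresh coin of bias $p$. It sends $\Tam(u)$ on heads and an honest sample on tails. Given $C$ and $u$, the message has the mixture distribution $(1-p)\,\bd_i+p\,\Tam(u)$. This is within distance $p$ of $\bd_i$ and is supported in $\Supp(\bd_i)$, so the adversary is a plausible $(k,p)$-poisoning adversary.

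The distribution of the transcript is unchanged if the coins of bias $p$ are all tossed in advance. It is therefore $\twist{\bx}{\Tam}{\bS}$, where $\bS$ consists of the rounds whose speaker is in $C$ and whose coin shows heads. Each round lies in $\bS$ with probability $q$. Theorem~\ref{thm:main} now gives Part 1, the first bound of Part 2, and the running times. Corollary~\ref{cor:var} gives the second bound of Part 2. By averaging, some fixed set $C$ does at least as well as a random one.
\end{proof}

\paragraph{Allowing the protocol to depend on the history.}
Theorem~\ref{thm:main} holds for any joint distribution, so the honest distribution of a message may depend on the earlier messages. The identity of the speaker may depend on them too. Our proof fixes the transcript $x$ before it averages. Along a fixed transcript all speakers are determined, so each round is still tampered with probability $q$ over the choice of $C$ and the coins.

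\appendix
\section{Bounding the Bias by the Variance}\label{app:var}

We use the standard device of subtracting a quadratic before applying Jensen's inequality. See \cite{LB19} for finer bounds of this kind.

\begin{proof}[Proof of Corollary~\ref{cor:var}]
The function $\varphi(t)=t^{1+p}-\frac{p(1+p)}2\,t^2$ is convex on $[0,1]$, because it is continuous and $\varphi''(t)=p(1+p)(t^{p-1}-1)\ge0$ on $(0,1]$. Jensen's inequality $\Ex[\varphi(f(\bx))]\ge\varphi(\mu)$ rearranges to
\[
\Ex[f(\bx)^{1+p}]-\mu^{1+p}\;\ge\;\frac{p(1+p)}2\,\nu .
\]
Dividing by $\mu^p$ gives the first inequality. The second follows from $\mu^p\le1\le1+p$.
\end{proof}

\end{document}
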